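\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Din}{D^{\mathrm{in}}_n}
\newcommand{\Dout}{D^{\mathrm{out}}_n}
\newenvironment{proof}{\par\noindent\textbf{Proof}: }{\hfill$\Box$\par\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The exact rate in the nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function}
\author{Claude}
\date{Autonomous unpublished manuscript}
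\maketitle

\begin{abstract}
Consider the functional increments of the empirical distribution function of an i.i.d.\ sample in $\RR^d$, over cubes of volume $c\log n/n$. By theorems of Deheuvels and Mason ($d=1$) and of Varron, these increments, once normalised, cluster to a level set of the Poisson rate function and fill it out. For a positive H\"older density, and locations ranging over a convex body, we prove that both convergences almost surely have the exact order
$$(\log n)^{-2/3}\quad(d=1),\qquad (\log n)^{-2/3}(\log\log n)^{(2d-1)/3}\quad(d\ge2),$$
locally uniformly in $c$. We also give rates for merely continuous densities and for increments indexed by classes of functions. The main tools are second order large deviation bounds for Poisson processes, obtained by counting colourings of small discrepancy.
\end{abstract}

\section{Introduction and statement of the results}

Throughout, $Z_1,Z_2,\ldots$ are independent copies of a random vector of $\RR^d$ whose law has a density $f$ on an open set $O$, and $H\subset O$ is a compact set with nonempty interior. Our standing assumption is
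\begin{quote}
$(Hf)$\quad $f$ is continuous and does not vanish on $O$.
\end{quote}
Put $f_*:=\min_Hf$ and $f^*:=\max_Hf$. Let $\lambda$ be the Lebesgue measure on $Q:=[0,1)^d$. We identify a finite signed measure $\nu$ on $Q$ with its distribution function, and write
$$\|\nu\|:=\sup_{s\in Q}|\nu([0,s])|,\qquad [0,s]:=[0,s_1]\times\cdots\times[0,s_d].$$
Distances between measures refer to this norm. For Borel sets $B\subset Q$ let
$$N_n(z,h)(B):=\#\{i\le n:\ Z_i\in z+h^{1/d}B\}.$$
For $c>0$, the normalised increment of the empirical distribution function at $z$, with the Erd\H{o}s--R\'enyi bandwidth $c\log n/n$, is
$$\Delta_n(z,c):=\frac{N_n(z,c\log n/n)}{cf(z)\log n}.$$
Let $\psi(x):=x\log x-x+1$, with $\psi(0)=1$. For a finite positive measure $g$ on $Q$, put $I(g):=\int_Q\psi(g')\,d\lambda$ if $g$ has a density $g'$, and $I(g):=\infty$ otherwise. The limit sets are
$$\Gamma_a:=\{g:\ I(g)\le1/a\},\qquad a>0.$$
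The following law is due to Deheuvels and Mason \cite{DM92} for the uniform distribution on $[0,1]$, and to Varron \cite{Varron} in general.

\begin{theo}[Deheuvels, Mason; Varron]\label{T1}
Assume $(Hf)$, and let $H$ be the closure of its interior. Let $h_n\downarrow0$, $nh_n\uparrow\infty$ and $c_n:=nh_n/\log n\to c\in(0,\infty)$. Then, almost surely,
\begin{align*}
&(i)\quad \inf_{z'\in H}\|\Delta_n(z',c_n)-g\|\to0\quad\text{for all }z\in H,\ g\in\Gamma_{cf(z)},\\
&(ii)\quad \sup_{z\in H}\dist\big(\Delta_n(z,c_n),\Gamma_{cf(z)}\big)\to0.
\end{align*}
\end{theo}

(In \cite{Varron}, $H$ is only asked to have interior points, but the proof of (i) approximates every point of $H$ by interior ones.) Maumy and Varron \cite{MV} extended this law to compound empirical processes. We know of no rate of convergence in Theorem \ref{T1}, even for $d=1$. Our purpose is to find the exact rate in both parts and in every dimension. The quantities to be estimated are
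\begin{align*}
\Din(c)&:=\sup_{z\in H}\ \sup_{g\in\Gamma_{cf(z)}}\ \inf_{z'\in H}\|\Delta_n(z',c)-g\|,\\
\Dout(c)&:=\sup_{z\in H}\dist\big(\Delta_n(z,c),\Gamma_{cf(z)}\big).
\end{align*}
Set $\beta:=0$ if $d=1$ and $\beta:=2d-1$ if $d\ge2$, and
$$\e_n:=(\log n)^{-2/3}(\log\log n)^{\beta/3}.$$
The regularity of $f$ and $H$ enters through two sequences, defined for large $n$:
\begin{align*}
\omega_n&:=\sup\big\{|f(z)-f(z')|:\ z\in H,\ |z-z'|_\infty\le n^{-1/(2d)}\big\},\\
\tau_n&:=\min_{H'}\max_{z\in H'}f(z)-f_*,
\end{align*}
where $H'$ runs over the closed cubes of side $\exp(-(\log n)^{1/3})$ contained in $H$. All cubes have their sides parallel to the axes.

\begin{theo}\label{T2}
Assume $(Hf)$ and let $0<c_1\le c_2<\infty$. There is a nonrandom $C<\infty$ such that, almost surely, for all large $n$ and all $c\in[c_1,c_2]$:
\begin{itemize}
\item[(i)] $\Din(c)\le C(\e_n+\omega_n+\tau_n)$; moreover $\Din(c)\ge\e_n/C$ if $\omega_n=o(\e_n)$.
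\item[(ii)] $\Dout(c)\le C(\e_n+\omega_n)$; moreover $\Dout(c)\ge\e_n/C$ if $\omega_n=o(\e_n)$.
\end{itemize}
\end{theo}

Under the assumptions of Theorem \ref{T1}, $\omega_n$ and $\tau_n$ tend to $0$. Since $\Gamma_a$ depends continuously on $a$ (Lemma \ref{Lrate}), Theorem \ref{T2} contains Theorem \ref{T1}, with no monotonicity condition on the bandwidths.

\medskip\noindent\textbf{Corollary}: \emph{Assume $(Hf)$. Suppose that $H$ is a finite union of convex bodies and that, near $H$, the modulus of continuity of $f$ is $O(|\log\delta|^{-2})$ as $\delta\to0$ (for instance, $f$ is H\"older). Then, almost surely, for all large $n$ and all $c\in[c_1,c_2]$, each of $\Din(c)$, $\Dout(c)$ and the Hausdorff distance between $\{\Delta_n(z,c):z\in H\}$ and $\Gamma_{cf_*}$ lies in $[\e_n/C,C\e_n]$.}
\begin{proof}
We have $\omega_n=O((\log n)^{-2})$. By convexity, for small $\delta$, $H$ contains a cube of side $\delta$ within distance $O(\delta)$ of a minimiser of $f$. Hence $\tau_n=O((\log n)^{-2/3})$. Finally, $\Gamma_{cf_*}$ is the union of the $\Gamma_{cf(z)}$, $z\in H$, so the Hausdorff distance lies between $\Din(c)$ and $\max(\Din(c),\Dout(c))$.
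\end{proof}

The method is not tied to boxes. Let $\FF$ be a class of Borel functions from $\RR^d$ to $[-1,1]$ that vanish outside $Q$, and consider the following assumption.
\begin{quote}
$(H\FF)$\quad $\FF$ contains $1_Q$, and is stable under $\phi\mapsto\phi((\cdot-y)/\theta)$ whenever $\theta>0$ and $y+\theta Q\subset Q$. Its elements are pointwise limits of sequences from a fixed countable subclass. There are $A_0$ and $v\ge2$ such that, for every probability measure $P$ and every $\delta\in(0,1]$, $\FF$ is covered by $A_0\delta^{-v}$ balls of radius $\delta$ in $L^2(P)$.
\end{quote}
An example is given by the indicators of the intersections of the cubes $y+\theta Q\subset Q$ with closed Euclidean balls.

\begin{theo}\label{T3}
Under $(Hf)$ and $(H\FF)$, the two upper bounds of Theorem \ref{T2} hold when $\|\nu\|$ is replaced by $\sup_{\phi\in\FF}|\int\phi\,d\nu|$ and $\e_n$ by $(\log n)^{-(v+2)/(2v+2)}$.
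\end{theo}

We do not claim that this last exponent is optimal. Limit laws for general index classes were obtained by Mason \cite{Mason} when $nh_n/\log n\to\infty$, and by Deheuvels and Mason \cite{DM95} at a single location when $nh_n\sim c\log\log n$.

\begin{rem}\rm
In the scalar Erd\H{o}s--R\'enyi law for partial sums the rate is $\log\log n/\log n$ \cite{DDL}, which is much faster than $\e_n$. The exponent $2/3$ is the one found by Grill \cite{Grill} and Talagrand \cite{Tal92} in Strassen's law for Brownian motion. For empirical increments on the line, Berthet \cite{Be97,Be10} obtained rates when $nh_n/\log n\to\infty$, where the limit set is the Strassen ball. Here the limit set is not Gaussian, and the error in the strong approximation of the empirical process is as large as the increments themselves.
\end{rem}

\begin{rem}\rm
For $d\ge3$, our lower bounds use the entropy estimate by which Bilyk, Neumayer and Ullrich \cite{BNU} recently settled the small ball problem for the Brownian sheet (Fact \ref{Fent}). The upper bounds do not depend on it.
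\end{rem}

In \S\ref{S2} we collect some properties of $I$ and count colourings of small discrepancy. In \S\ref{S3} we prove three deviation bounds for Poisson processes; the central one is Proposition \ref{Pout}. Parts (i) and (ii) of Theorem \ref{T2} are proved in \S\ref{S4} and \S\ref{S5}, together with their counterparts in Theorem \ref{T3}.

\section{Rate functions and balanced colourings}\label{S2}

We treat together the norm of Theorem \ref{T2}, called case (B), and the seminorm of Theorem \ref{T3}, called case (F). Both are written $\|\cdot\|$. Define
$$R(L):=L^{1/3}(\log L)^{\beta/3}\ \text{ in case (B)},\qquad R(L):=L^{v/(2v+2)}\ \text{ in case (F)}.$$
In both cases $\e_n=R(\log n)/\log n$, and $R(L)\ge L^{1/3}$ for large $L$. The letter $C$ denotes constants that may change from line to line. They depend only on $d$, $A_0$, $v$ and, where these appear, on $f$, $H$, $c$ and a fixed parameter $A$.

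A \emph{configuration} is a finite sum of Dirac masses on $Q$. For a positive measure $\mu$ we write $|\mu|:=\mu(Q)$, and $\Pi_\mu$ is a Poisson process with intensity $\mu$. We abbreviate $\Pi_{t\lambda}$ to $\Pi_t$. With a cube $y+\theta Q\subset Q$ we associate the restriction map $(S\nu)(B):=\nu(y+\theta B)$. In both cases $\|\nu\|$ is a countable supremum, is at most the total variation of $\nu$, and satisfies
\begin{equation}\label{norm}
|\nu(Q)|\le\|\nu\|,\qquad\|S\nu\|\le2^d\|\nu\|,\qquad\EE\|\Pi_\mu-\mu\|\le C|\mu|^{1/2}.
\end{equation}
The second inequality follows from inclusion--exclusion in case (B) and from the stability of $\FF$ in case (F). The third follows from symmetrisation and Dudley's entropy bound for Rademacher sums (see \cite{LT}).

\subsection{Properties of $I$}

For $t,u>0$ put
$$I_t(\mu):=tI(\mu/t),\qquad E(t,u):=\{\mu:\ I_t(\mu)\le u\}=t\,\Gamma_{t/u}.$$
The set $E(t,u)$ is separable in $L^1$, so the distance to it is a measurable function of a configuration. Since $\psi$ is the convex conjugate of $x\mapsto e^x-1$,
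\begin{equation}\label{dual}
I_t(\mu)=\sup_{\xi}\Big\{\int\xi\,d\mu-t\int(e^\xi-1)\,d\lambda\Big\},
\end{equation}
where $\xi$ runs over the bounded Borel functions. In particular,
\begin{equation}\label{sub}
|\mu|\le I_t(\mu)+2t,\qquad I_{t_1+t_2}(\mu_1+\mu_2)\le I_{t_1}(\mu_1)+I_{t_2}(\mu_2).
\end{equation}
For $b>0$, and with $\mathsf P_t$ the law of $\Pi_t$, direct computations give
\begin{align}
I_t(\mu)&=I_{bt}(\mu)+t\psi(b)+(|\mu|-bt)\log b,\label{tiltI}\\
\frac{d\mathsf P_t}{d\mathsf P_{bt}}(x)&=\exp\big(-t\psi(b)-(|x|-bt)\log b\big).\label{tiltP}
\end{align}

\begin{lem}\label{Lrate}
(a) If $t,t',u,u'\in[L/A,AL]$ for some $L>0$, the Hausdorff distance between $E(t,u)$ and $E(t',u')$ is at most $C(|t-t'|+|u-u'|)$.

(b) $SE(t,u)=E(\theta^dt,u)$.

(c) If $c\le c'$, then $c\Din(c)\le2^dc'\Din(c')$ and $c\Dout(c)\le2^dc'\Dout(c')$.
\end{lem}
\begin{proof}
(a) Let $a\le a'$, so that $\Gamma_{a'}\subset\Gamma_a$. If $g\in\Gamma_a$, then $\lambda+(a/a')(g-\lambda)\in\Gamma_{a'}$ by convexity. By (\ref{sub}), this measure is within $(1-a/a')(3+1/a)$ of $g$. Thus $a\mapsto\Gamma_a$ is bounded and Lipschitz on $[A^{-2},A^2]$, and (a) follows from $E(t,u)=t\Gamma_{t/u}$.

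(b) A change of variables gives $I_{\theta^dt}(S\mu)=t\int_{y+\theta Q}\psi(\mu'/t)\,d\lambda\le I_t(\mu)$. Equality holds if $\mu'=t$ outside $y+\theta Q$, which gives surjectivity.

(c) Take $y=0$ and $\theta^d=c/c'$. The map $(c'/c)S$ sends $\Delta_n(z,c')$ to $\Delta_n(z,c)$ and, by (b), $\Gamma_{c'a}$ onto $\Gamma_{ca}$ for every $a$. Now use (\ref{norm}).
\end{proof}

By (c), it suffices to prove the upper bounds for $c=c_2$ and the lower bounds for $c=c_1$. From now on $c$ is fixed.

\subsection{Counting balanced colourings}

A colouring of points $x_1,\ldots,x_k\in Q$ is a vector $\sigma\in\{-1,1\}^k$, and its discrepancy is $\|\sum_i\sigma_i\delta_{x_i}\|$. With $\sigma$ uniformly distributed, set
$$\Lambda(m,r):=\sup_{k\le m}\ \sup_{x_1,\ldots,x_k\in Q}\ -\log\PP\Big(\Big\|\sum_{i\le k}\sigma_i\delta_{x_i}\Big\|\le r\Big).$$
We write $\KL$ for relative entropy, and recall that for laws $\mathsf P,\mathsf P'$ and an event $\cE$,
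\begin{equation}\label{ent}
\mathsf P'(\cE)\log\big(1/\mathsf P(\cE)\big)\le\KL(\mathsf P'\,|\,\mathsf P)+\log2.
\end{equation}
The next proof estimates the relative entropy of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. The use of one coordinate as time is taken from Nikolov \cite{Nik}.

\begin{lem}\label{Lbox}
In case (B), if $M\ge3$, $m\le M$ and $r\ge C(\log M)^d$, then
$$\Lambda(m,r)\le C\big(1+m(\log M)^\beta/r^2\big).$$
\end{lem}
\begin{proof}
We may assume that there are exactly $m$ points, numbered by increasing last coordinate.

Let $d=1$, $j:=\lfloor r\rfloor\ge2$ and $w_k:=\sigma_1+\cdots+\sigma_k$. Stop the martingale $\cos(\pi w_k/2j)/\cos^k(\pi/2j)$ when $|w_k|=j$. This gives $\PP(\max_{k\le m}|w_k|<j)\ge\cos^m(\pi/2j)\ge e^{-Cm/r^2}$.

Let $d\ge2$. Replace each of the first $d-1$ coordinates of $x_i$ by its rank, breaking ties arbitrarily, to get $y_i\in\{1,\ldots,m\}^{d-1}$. Every nonempty set $\{i:x_i\in[0,s]\}$ equals $\{i\le k:y_i\le a\}$ (coordinatewise order) for one of the $m^d$ pairs $(k,a)$ in $\{1,\ldots,m\}\times\{1,\ldots,m\}^{d-1}$.

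Put $q:=\lceil\log_2M\rceil+1$, and let $P$ run over the products of $d-1$ dyadic subintervals of $\{1,\ldots,2^{q-1}\}$. Each $y_i$ lies in exactly $q^{d-1}$ such products, so $\mathbf v_i:=q^{-(d-1)/2}(1_P(y_i))_P$ is a unit vector. Each set $\{y\le a\}$ is a disjoint union of at most $q^{d-1}$ products. Hence there is a vector $\mathbf u_a$ with $|\mathbf u_a|\le q^{d-1}$ and $\langle\mathbf u_a,\mathbf v_i\rangle=1_{\{y_i\le a\}}$ for all $i$. Set
$$\gamma:=\frac{r^2}{2q^{2d-2}\log(8M^d)}.$$
The condition on $r$ ensures that $\gamma\ge2\log(8M)$. Starting from $\mathbf w_0=0$, define
$$b_i:=-\langle\mathbf w_{i-1},\mathbf v_i\rangle/\gamma,\qquad\mathbf w_i:=\mathbf w_{i-1}+\chi_i\mathbf v_i,$$
where $\chi_i$ is a random sign with conditional mean $b_i$ if $|b_i|\le1$, and $\chi_i:=b_i$ otherwise. For a vector $\mathbf u$ put $\mathbf u':=\mathbf u-\langle\mathbf u,\mathbf v_i\rangle\mathbf v_i/\gamma$. By Hoeffding's lemma, and since $\gamma\ge1$,
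$$\EE e^{\langle\mathbf u,\mathbf w_i\rangle}\le e^{\langle\mathbf u,\mathbf v_i\rangle^2/2}\,\EE e^{\langle\mathbf u',\mathbf w_{i-1}\rangle},\qquad\gamma|\mathbf u'|^2\le\gamma|\mathbf u|^2-\langle\mathbf u,\mathbf v_i\rangle^2.$$
By induction, $\EE e^{\langle\mathbf u,\mathbf w_i\rangle}\le e^{\gamma|\mathbf u|^2/2}$ for all $\mathbf u$ and $i$. Therefore
$$\EE b_i^2\le\frac1\gamma,\qquad\PP(|b_i|>1)\le\frac1{4M},\qquad\PP(|\langle\mathbf u_a,\mathbf w_k\rangle|>r)\le\frac1{4M^d}.$$
Let $\mathsf P'$ be the law of the colouring that equals $\chi$ before the first index with $|b_i|>1$, and consists of fair signs from that index on. Under $\mathsf P'$ the discrepancy is at most $r$ with probability at least $1/2$. A sign with mean $b$ has relative entropy at most $b^2$ with respect to a fair sign. By the chain rule, $\mathsf P'$ has relative entropy at most $m/\gamma$ with respect to the uniform law. Now (\ref{ent}) gives the bound $2m/\gamma+2\log2$.
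\end{proof}

In case (F) we use the entropy method of Beck, Spencer and Matou\v{s}ek (see \cite{Mat}), keeping track of probabilities.

\begin{lem}\label{Lvc}
In case (F), if $m\ge2$ and $r\ge C(1+(m/r^2)^{v/2})$, then
$$\Lambda(m,r)\le C\big(\log m+(m/r^2)^{v/2}\big).$$
\end{lem}
\begin{proof}
Let $\sigma,\sigma'$ be independent uniform colourings of at most $m$ points. We first show that, for all $r>0$,
\begin{equation}\label{partial}
\PP\Big(\Big\|\sum_i(\sigma_i-\sigma_i')\delta_{x_i}\Big\|\le r\Big)\ge\exp\big(-C(m/r^2)^{v/2}\big).
\end{equation}
Let $T:=\{(\phi(x_i))_i:\phi\in\FF\}$ and $T_0:=\{0\}$. For $j\ge1$ let $T_j$ be a minimal Euclidean $2^{-j}\sqrt m$-net for $T$. Joining each point of $T_j$ to a nearest point of $T_{j-1}$ gives a set $U_j$ of at most $A_02^{jv}$ vectors, of length at most $3\cdot2^{-j}\sqrt m$. Every point of $T$ is a limit of sums $u_1+\cdots+u_J$ with $u_j\in U_j$.

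Put $a_j:=2^jr/\sqrt m$ and $\rho_j:=(r/7)\min(a_j,1/a_j)^{1/2}$, so that $\sum_j\rho_j\le r$. For $u\in U_j$ let $\xi_{j,u}(\sigma)$ be the integer nearest to $\langle u,\sigma\rangle/\rho_j$. The latter variable is subgaussian, with parameter $21a_j^{-1/2}$ if $a_j\ge1$ and $21a_j^{-3/2}$ if $a_j<1$. The Shannon entropy of $\xi_{j,u}$ is thus at most $Ce^{-a_j/C}$ in the first case and $C\log(2/a_j)$ in the second. Since $2^{jv}=(m/r^2)^{v/2}a_j^v$, the whole family $\xi=(\xi_{j,u})$ has entropy $\mathcal H\le C(m/r^2)^{v/2}$. By Jensen's inequality, $\PP(\xi(\sigma)=\xi(\sigma'))\ge e^{-\mathcal H}$. On that event $|\langle u,\sigma-\sigma'\rangle|\le\rho_j$ for all $j$ and $u\in U_j$. This proves (\ref{partial}).

Now put $m_j:=(3/4)^jm$ and $r_j:=(3/4)^{j/3}r/11$, so that $\sum_{j\ge0}r_j\le r$. Let $J\le C\log m$ be the first index with $m_J\le r/2$. In round $j=0,\ldots,J-1$, draw fresh $\sigma,\sigma'$ on the points not yet coloured, and give $x_i$ the colour $\sigma_i$ if $\sigma_i\ne\sigma_i'$. Colour the points left at the end by fair signs. The resulting colouring is uniform.

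Call round $j$ successful if the event in (\ref{partial}) holds with $r_j$ in place of $r$, and at most $m_{j+1}$ points remain uncoloured. Given success in the earlier rounds, (\ref{partial}) and Hoeffding's inequality show that this has probability at least $e^{-w_j}-e^{-m_j/8}$, where $w_j:=C(3/4)^{jv/6}(m/r^2)^{v/2}$. Since $m_j>r/2$, the condition on $r$ makes this at least $e^{-w_j}/2$. If all rounds succeed, the discrepancy is at most $\sum_jr_j/2+m_J\le r$. Multiplying the conditional probabilities ends the proof.
\end{proof}

\begin{propo}\label{Psum}
In both cases there is $C_0\ge1$ such that, for large $M$ and $r:=C_0R(M)$, the sums
\begin{align*}
\Sigma^+&:=\sum_{1\le k\le5\log_2M}\Lambda\big(2^{k+1}M,\ 2^{2k/3}r/8\big),\\
\Sigma^-&:=\sum_{k\ge1:\ 2^{-k}M>r/16}\Lambda\big(2^{2-k}M,\ 2^{-k/3}r/16\big)
\end{align*}
are at most $CR(M)$.
\end{propo}
\begin{proof}
Each sum has $O(\log M)$ terms. Its $k$-th term $\Lambda(m,\rho)$ satisfies
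$$2\le m\le M^7,\quad\frac m{\rho^2}\le2^{10-k/3}\frac M{r^2},\quad\rho\ge\max\Big(\frac{2^{-k/3}r}{16},\frac{M^{1/9}}{41}\Big).$$
In case (B), apply Lemma \ref{Lbox} with $M^7$ in place of $M$, and use $M(\log M)^\beta=R(M)^3$. In case (F) we have $(M/r^2)^{v/2}=C_0^{-v}R(M)$. As $v\ge2$, Lemma \ref{Lvc} applies to every term once $C_0$ is large, and gives the bound $C((\log M)^2+R(M))$.
\end{proof}

\section{Second order deviation bounds for Poisson processes}\label{S3}

In \S\ref{S31} and \S\ref{S32}, $M$ is large and $r:=C_0R(M)$. In particular $2\le r\le M/8$. We shall use that $\sum_{k\ge1}2^{-k/3}<4$.

\subsection{A lower bound for balls}\label{S31}

The proof below is a randomised form of the repeated halving used in discrepancy theory to approximate a measure by a point set (see \cite{Mat}).

\begin{propo}\label{Pin}
If $t>0$, $|\mu|\le M$ and $I_t(\mu)\le M$, then
$$\PP(\|\Pi_t-\mu\|\le r)\ge\exp\big(-I_t(\mu)-CR(M)\big).$$
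Consequently, for fixed $t$, any set of such measures contains a $2r$-net of itself with at most $e^{2M}$ elements.
\end{propo}
\begin{proof}
Let $K:=\lceil4\log_2M\rceil$ and $r_k:=2^{2k/3}r/8$. Let $X_K$ be a Poisson process with intensity $2^K\mu$. By (\ref{norm}), the event $G:=\{\|2^{-K}X_K-\mu\|\le1\}$ has probability at least $1-1/M$.

For $k=K,\ldots,1$, colour $X_k$ at random and let $X_{k-1}$ consist of the points coloured $+1$. Off $G$ the colouring is uniform. On $G$ it is uniform among the colourings of discrepancy at most $r_k$. The discrepancy equals $\|2X_{k-1}-X_k\|$. So on $G$, by downward induction,
$$\|2^{-k}X_k-\mu\|\le1+\sum_{j>k}2^{-j}r_j\le r,\qquad|X_k|\le2^{k+1}M,$$
and the colourings allowed at step $k$ form a proportion at least $\exp(-\Lambda(2^{k+1}M,r_k))>0$ of all colourings.

Let $\mathsf P'$ be the law of $X_0$. It gives mass at least $1-1/M$ to $\{x:\|x-\mu\|\le r\}$. If every colouring were uniform, $X_0$ would be distributed as $\Pi_\mu$. Hence $\mathsf P'$ has density at most $e^{\Sigma^+}$ with respect to the law of $\Pi_\mu$. Moreover, the sets of allowed colourings are invariant under $\sigma\mapsto-\sigma$. Each point is therefore kept with conditional probability $1/2$, and the mean measure of $X_0$ is exactly $\mu$.

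The law of $\Pi_\mu$ has log-density $x\mapsto\int\log(\mu'/t)\,dx-|\mu|+t$ with respect to $\mathsf P_t$, and $\log(\mu'/t)$ is $\mu$-integrable. It follows that
$$\KL(\mathsf P'\,|\,\mathsf P_t)\le\Sigma^++\int\log(\mu'/t)\,d\mu-|\mu|+t=\Sigma^++I_t(\mu).$$
The first claim now follows from (\ref{ent}), Proposition \ref{Psum} and $I_t(\mu)\le M$.

For the second claim we use the packing argument of \cite{KL}. Measures at mutual distances greater than $2r$ are centres of disjoint balls of radius $r$, and each of these has probability at least $e^{-2M}$.
\end{proof}

\subsection{An upper bound for the distance to a level set}\label{S32}

The next result is a Poisson counterpart of Talagrand's estimate for enlarged Gaussian balls \cite{Tal93a}. We obtain it by halving the process repeatedly, and paying for the event that the two halves are close to each other at every step.

\begin{propo}\label{Pout}
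For $0<t\le M$ and $u>0$,
$$\PP\big(|\Pi_t|\le M,\ \dist(\Pi_t,E(t,u))>r\big)\le\exp\big(-u+CR(M)\big).$$
\end{propo}

We need the Poisson form of Csisz\'ar's bound for convex sets \cite{Csi}.

\begin{lem}\label{Lcs}
Let $t,\rho>0$ and let $y$ be a configuration with $p:=\PP(\|\Pi_t-y\|\le\rho)>0$. Then some measure $\mu$ satisfies $\|\mu-y\|\le\rho$ and $I_t(\mu)\le\log(1/p)$.
\end{lem}
\begin{proof}
Let $\mu$ be the mean measure of $\Pi_t$ given $\|\Pi_t-y\|\le\rho$. Jensen's inequality gives $\|\mu-y\|\le\rho$ and, for bounded $\xi$,
$$e^{\int\xi\,d\mu}\le p^{-1}\EE e^{\int\xi\,d\Pi_t}=p^{-1}e^{t\int(e^\xi-1)\,d\lambda}.$$
Conclude by (\ref{dual}).
\end{proof}

\noindent\textbf{Proof of Proposition \ref{Pout}}: Let $K$ be the largest integer with $2^{-K}M>r/16$, and put $t_k:=2^{-k}t$, $r_k:=2^{-k/3}r/16$. Start from $Y_0:=\Pi_t$. For $k=1,\ldots,K$, colour $Y_{k-1}$ uniformly and call $X_k$, $Y_k$ its two colour classes. Then $X_1,\ldots,X_K,Y_K$ are independent Poisson processes with intensities $t_1\lambda,\ldots,t_K\lambda,t_K\lambda$. Let
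$$G:=\{|Y_0|\le M\}\cap\bigcap_{k=1}^K\{\|X_k-Y_k\|\le r_k\}.$$
Suppose that $|Y_0|\le M$ and that the constraints of indices $1,\ldots,k$ hold. Then $|Y_j|\le(|Y_{j-1}|+r_j)/2$ for $j\le k$, and by induction $|Y_k|\le2^{-k}M+2r_k$. This is at most $2^{1-k}M$ if $k<K$, and at most $r/4$ if $k=K$. Successive conditioning gives
\begin{equation}\label{pG}
\PP(G\,|\,\Pi_t)\ge e^{-\Sigma^-}\quad\text{on }\{|\Pi_t|\le M\}.
\end{equation}
Put $p_k(y):=\PP(\|\Pi_{t_k}-y\|\le r_k)$ and, with the convention $0/0=0$,
$$W:=\prod_{k=1}^K\frac{1_{\{\|X_k-Y_k\|\le r_k\}}}{p_k(Y_k)}.$$
Since $Y_k=X_{k+1}+\cdots+X_K+Y_K$, we can integrate out $X_1$, then $X_2$, and so on, to get $\EE W\le1$.

On $G\cap\{W\le e^u\}$, Lemma \ref{Lcs} provides measures $\mu_k$ with $\|\mu_k-Y_k\|\le r_k$ and $I_{t_k}(\mu_k)\le-\log p_k(Y_k)$. Let $\mu:=\mu_1+\cdots+\mu_K+t_K\lambda$. By (\ref{sub}), $I_t(\mu)\le\log W\le u$. Moreover
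$$\|\Pi_t-\mu\|\le\sum_{k=1}^K\|X_k-\mu_k\|+|Y_K|+t_K\le2\sum_{k=1}^Kr_k+\frac r4+\frac r8\le r.$$
So, if $F$ is the event in the proposition, $F\cap G\subset\{W>e^u\}$. By (\ref{pG}) and Markov's inequality, $e^{-\Sigma^-}\PP(F)\le\PP(F\cap G)\le e^{-u}$. Proposition \ref{Psum} ends the proof.\hfill$\Box$

\subsection{A converse bound in case (B)}

Let $\BB$ be the absolutely convex hull of $\{1_{[0,s]}:s\in Q\}$. Every $\phi\in\BB$ satisfies $|\phi|\le1$ and $|\int\phi\,d\nu|\le\|\nu\|$. We use two known results.

\begin{fact}\label{Fent}
The least number $\mathcal N(\rho)$ of $L^2(\lambda)$-balls of radius $\rho$ covering $\BB$ satisfies $\log\mathcal N(\rho)\asymp\rho^{-1}(\log(1/\rho))^{\beta/2}$ as $\rho\to0$.
\end{fact}

Indeed, let $T:L^2([0,1]^d)\to C([0,1]^d)$ be given by $T\phi(s):=\int_{[0,s]}\phi\,d\lambda$. Its dyadic entropy numbers satisfy $e_k(T)\asymp k^{-1}(\log k)^{\beta/2}$. This is classical for $d=1$, and is \cite[Theorem 1.2]{BNU} for $d\ge2$. (The case $d=2$ goes back to \cite{Tal94} and the upper bound to \cite{DKLL}; see also \cite{Wen}.) By the duality theorem of Artstein, Milman and Szarek \cite{AMS}, there are universal constants $a,b$ such that $e_{bk}(T^*)\le ae_k(T)$ and $e_{bk}(T)\le ae_k(T^*)$ for every compact operator on a Hilbert space with values in a Banach space. Finally, the image of the unit ball under $T^*$ has the same closure in $L^2$ as $\BB$.

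\begin{fact}\label{Fsud}
Let $U\subset[-1,1]^m$ consist of $N\ge2$ points, with mutual Euclidean distances at least $a$ and norms at most $s$. Let $V:=\max_{u\in U}|\langle u,\sigma\rangle|$, with $\sigma$ uniform on $\{-1,1\}^m$. Then, for a universal $C$ and all $x>0$,
$$\EE V\ge C^{-1}\min\big(a\sqrt{\log N},\,a^2\big),\qquad\PP(|V-\EE V|\ge x)\le Ce^{-x^2/(Cs^2)}.$$
\end{fact}

These are Talagrand's minoration for Bernoulli processes \cite{Tal93b} and his concentration inequality for them \cite[Theorem 4.7]{LT}.

\begin{propo}\label{Pconv}
In case (B) there is $\kappa>0$ such that, for large $t$ and $R:=R(t)$,
$$\PP\big(\dist(\Pi_t,E(t,\kappa R))\le\kappa R\big)\le e^{-\kappa R}.$$
\end{propo}
\begin{proof}
Put $\rho:=(R/t)^{1/2}$, so that $\rho^{-1}(\log(1/\rho))^{\beta/2}\asymp R$. By Fact \ref{Fent} there are constants $\alpha\in(0,1/256]$ and $A\ge1$ such that, for large $t$, $\BB$ contains at least $e^{2\alpha R}$ points at mutual distances at least $\rho$, and is covered by at most $e^{\alpha R}$ balls of radius $A\rho$. One of these balls contains $\lceil e^{\alpha R}\rceil$ of the points. Subtract one of those points from each of them and divide by $2$. We get a set $\Phi\subset\BB$ of cardinality $\lceil e^{\alpha R}\rceil$, containing $0$, with mutual $L^2$ distances in $[\rho/2,A\rho]$. Write $V(\nu):=\max_{\phi\in\Phi}|\int\phi\,d\nu|\le\|\nu\|$.

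Let $\Pi_t'$ be an independent copy of $\Pi_t$. Then $\Pi_t-\Pi_t'=\sum_i\sigma_i\delta_{x_i}$, where $X=\sum_i\delta_{x_i}$ is distributed as $\Pi_{2t}$ and $\sigma$ is uniform given $X$. For distinct $\phi_1,\phi_2\in\Phi$, the function $\zeta:=(\phi_1-\phi_2)^2/4$ has values in $[0,1]$, and $\int\zeta\,dX$ has mean $w\in[R/8,A^2R/2]$. By Chernoff's bound, $\int\zeta\,dX\in[w/2,2w]$ except with probability $2e^{-w/8}$. So, except with probability $8e^{-R/128}$, the vectors $(\phi(x_i))_i$, $\phi\in\Phi$, have mutual distances in $[\sqrt R/2,2A\sqrt R]$. One of them is $0$. Applying Fact \ref{Fsud} conditionally on $X$, we find $\kappa_0>0$ such that, for large $t$,
\begin{equation}\label{Vsmall}
\PP\big(V(\Pi_t-t\lambda)\le\kappa_0R\big)^2\le\PP\big(V(\Pi_t-\Pi_t')\le2\kappa_0R\big)\le e^{-2\kappa_0R}.
\end{equation}
Now let $\kappa\le1$, $\mu\in E(t,\kappa R)$ and $\phi\in\Phi$. Take $\xi=\pm\sqrt\kappa\,\phi$ in (\ref{dual}), and use $e^x-1-x\le x^2$ for $|x|\le1$:
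$$\sqrt\kappa\,\Big|\int\phi\,d(\mu-t\lambda)\Big|\le\kappa R+\kappa t\int\phi^2d\lambda\le\kappa(1+A^2)R.$$
The event of the proposition therefore implies $V(\Pi_t-t\lambda)\le(\kappa+\sqrt\kappa(1+A^2))R$. Choose $\kappa$ with $\kappa+\sqrt\kappa(1+A^2)\le\kappa_0$ and apply (\ref{Vsmall}).
\end{proof}

If $t\in[L/A,AL]$, then $R(t)\asymp R(L)$. The proposition thus remains true with $R=R(L)$ and a smaller $\kappa$ depending on $A$. We shall use it in this form.

\subsection{Back to the sample}

Let $\widetilde N_n(z,h)$ be defined like $N_n(z,h)$, but from $Z_1,\ldots,Z_{\eta_n}$, where $\eta_n$ is a Poisson variable with mean $n$, independent of the $Z_i$. Put $n_k:=\lfloor\exp(k^{1/3})\rfloor$. Then
\begin{equation}\label{blocks}
\frac{n_k}{n_{k-1}}=1+O\big((\log n_k)^{-2}\big),\qquad\sum_k(\log n_k)^de^{-\delta R(\log n_k)}<\infty\quad\text{for all }\delta>0,
\end{equation}
the sum being taken over large $k$.

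\begin{lem}\label{Lsample}
Fix $A\ge1$, let $n$ be large and $L:=\log n$. Let $z_0\in H$, $0<h\le AL/n$ and $|z-z_0|_\infty\le(AL/n)^{1/d}$. Put $t:=nhf(z_0)$. Let $\cE$ and the $\cE_i$ be measurable sets of configurations.

(a) If $|x|\le AL$ for all $x\in\cE$, then both $\PP(N_n(z,h)\in\cE)$ and $\PP(\widetilde N_n(z,h)\in\cE)$ lie between the two numbers $e^{\pm C(1+\omega_nL)}\PP(\Pi_t\in\cE)$.

(b) If $n=n_k$, then $\PP\big(\exists j\in(n_{k-1},n_k]:N_j(z,h)\in\cE\big)\le2\PP(N_n(z,h)\in\cE)$.

(c) For finitely many disjoint cubes $z_i+h^{1/d}Q$,
$$\PP\big(\forall i:\ N_n(z_i,h)\notin\cE_i\big)\le e\sqrt n\,\exp\Big(-\sum_i\PP\big(\widetilde N_n(z_i,h)\in\cE_i\big)\Big).$$
\end{lem}
\begin{proof}
(a) On $z+h^{1/d}Q$ we have $|f-f(z_0)|\le\omega_n$. Let $p=O(L/n)$ be the probability that $Z_1$ falls in this cube. At a configuration with points $x_1,\ldots,x_j$, the law of $\widetilde N_n(z,h)$ has density
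$$e^{t-np}\prod_{i\le j}\frac{f(z+h^{1/d}x_i)}{f(z_0)}$$
with respect to $\mathsf P_t$. Its logarithm is $O(\omega_nL)$ when $j\le AL$. For $N_n(z,h)$ the density is multiplied by $\frac{n!}{(n-j)!\,n^j}(1-p)^{n-j}e^{np}=1+O(L^2/n)$.

(b) Condition on the first index $j$ of the block for which $N_j(z,h)\in\cE$. The probability that one of $Z_{j+1},\ldots,Z_n$ falls in the cube is at most $(n_k-n_{k-1})p\le1/2$, by (\ref{blocks}). If none does, $N_n(z,h)=N_j(z,h)$.

(c) The $\widetilde N_n(z_i,h)$ are independent, and $\PP(\eta_n=n)\ge1/(e\sqrt n)$.
\end{proof}

\section{Proof of part (i) of Theorem \ref{T2}}\label{S4}

In this section and the next, $h_n:=c\log n/n$. The upper bounds are proved in cases (B) and (F) at once, which also proves Theorem \ref{T3}. The lower bounds concern case (B), under the assumption $\omega_n=o(\e_n)$. We let $b_*>1$ be the solution of $\psi(b_*)=1/(cf_*)$.

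\subsection{The upper bound}

Let $n$ be large, $L:=\log n$, $R:=R(L)$, $M:=AL$ with $A:=2+c+8cf^*$, and $r:=C_0R(M)\le CR$. By (\ref{sub}), the elements of $E(t,L)$ have mass at most $M/2$ whenever $t\le2cf^*L$. Configurations within distance $r$ of them thus have at most $M$ points.

Take a cube $H'\subset H$ of side $\exp(-L^{1/3})$ on which $f\le f_*+\tau_n$. It contains at least $ne^{-(d+1)R}$ disjoint cubes $z_i+h_n^{1/d}Q$. Put
$$t_i:=cf(z_i)L,\qquad\alpha_n:=C_1(\e_n+\omega_n),\qquad a:=\frac{c(f_*+\tau_n)}{1-\alpha_n},$$
where $C_1$ is a constant to be chosen. For large $n$ we have $cf_*\le a\le2cf^*$.

If $g\in\Gamma_a$, then $I_{t_i}(t_ig)\le t_i/a\le(1-\alpha_n)L$. By Proposition \ref{Pin} and Lemma \ref{Lsample}(a),
$$\PP\big(\|\widetilde N_n(z_i,h_n)-t_ig\|\le r\big)\ge\exp\big(-(1-\alpha_n)L-C(R+\omega_nL)\big).$$
Here $C$ does not depend on $C_1$, so we can fix $C_1$ for which the right side is at least $n^{-1}e^{(d+2)R}$. Lemma \ref{Lsample}(c) then gives
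$$\PP\big(\forall i:\ \|\Delta_n(z_i,c)-g\|>r/t_i\big)\le e\sqrt n\,\exp(-e^R).$$
By Proposition \ref{Pin}, applied to $E(aL,L)=aL\,\Gamma_a$, the set $\Gamma_a$ contains a $C\e_n$-net with at most $n^{2A}$ elements. Since $R\ge(\log n)^{1/3}$, the series $\sum_nn^{2A+1/2}\exp(-e^R)$ converges. By the Borel--Cantelli lemma, almost surely for large $n$, every $g\in\Gamma_a$ is within $C\e_n$ of some $\Delta_n(z_i,c)$.

Finally, by Lemma \ref{Lrate}(a), every element of $\Gamma_{cf_*}=\bigcup_{z\in H}\Gamma_{cf(z)}$ is within $C(\alpha_n+\tau_n)$ of $\Gamma_a$. Hence $\Din(c)\le C(\e_n+\omega_n+\tau_n)$.\hfill$\Box$

\subsection{The lower bound}

We show that the single element $b_*\lambda$ of $\Gamma_{cf_*}$ cannot be approached faster than $\e_n$. Let $k$ be large, $m:=n_k$, $L:=\log m$, $R:=R(L)$ and $h':=(1-1/L)^dh_m$. Let $\mathcal Y$ be the set of points $y$ of the lattice $L^{-1}h_m^{1/d}\mathbb Z^d$ such that $y\in z+L^{-1}h_m^{1/d}Q$ for some $z\in H$. It has at most $CmL^d$ elements. For each $y\in\mathcal Y$ fix one such $z$, call it $z_y$, and put $t_y:=mh'f(z_y)$.

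Fix $\delta>0$, and suppose that
\begin{equation}\label{tooclose}
\|\Delta_n(z,c)-b_*\lambda\|\le\delta\e_n\quad\text{for some }z\in H\text{ and }n\in(n_{k-1},n_k].
\end{equation}
Let $y\in\mathcal Y$ be the lattice point in $z+L^{-1}h_m^{1/d}Q$. Since $h_m\le h_n$, we have $y+h'^{1/d}Q\subset z+h_n^{1/d}Q$. By (\ref{norm}),
$$\|N_n(y,h')-b_*nh'f(z)\lambda\|\le2^dcf^*\delta R.$$
By (\ref{blocks}), $|nh'f(z)-t_y|\le C(1+\omega_mL)=o(R)$. So, with $C_2:=2^{d+1}cf^*$,
$$N_n(y,h')\in\cE_y:=\{x:\ \|x-b_*t_y\lambda\|\le C_2\delta R\}.$$
Let $\kappa$ be given by Proposition \ref{Pconv} for the intensities $b_*t_y\asymp L$, and choose $\delta$ with $C_2\delta(1+\log b_*)\le\kappa/2$. Then $\PP(\Pi_{b_*t_y}\in\cE_y)\le e^{-\kappa R}$. On $\cE_y$ we have $|x|\ge b_*t_y-C_2\delta R$. Also $t_y\psi(b_*)\ge(1-1/L)^dL\ge L-d$. Hence (\ref{tiltP}) yields
$$\PP(\Pi_{t_y}\in\cE_y)\le e^dm^{-1}e^{-\kappa R/2}.$$
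By Lemma \ref{Lsample}(a) and (b) and a union bound over $\mathcal Y$, the event (\ref{tooclose}) is contained in an event of probability at most $CL^d\exp(-\kappa R/2+o(R))$. This is summable in $k$ by (\ref{blocks}). Almost surely, therefore, $\Din(c)\ge\delta\e_n$ for all large $n$.\hfill$\Box$

\section{Proof of part (ii) of Theorem \ref{T2}}\label{S5}

\subsection{The upper bound}

No fine discretisation of the locations is needed here: by Lemma \ref{Lrate}(b), one cube controls all of its subcubes.

Let $k$ be large, $m:=n_k$, $L:=\log m$ and $R:=R(L)$. Let $\mathcal Y$ now be the set of $y\in h_m^{1/d}\mathbb Z^d$ such that $y+h_m^{1/d}Q$ contains a point $z_y$ of $H$. It has at most $Cm$ elements. Put $t_y:=3^dmh_mf(z_y)$. By Chernoff's bound we can fix $A\ge1+3^dc$ such that $M:=AL$ satisfies
$$t_y\le M,\qquad\PP\big(|N_m(y,3^dh_m)|>M\big)\le m^{-3}\qquad(y\in\mathcal Y).$$
Let $r:=C_0R(M)\le CR$ and $u:=L+C_3(R+\omega_mL)$. If $C_3$ is a large enough constant, Proposition \ref{Pout} and Lemma \ref{Lsample}(a) give
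$$\PP\Big(\dist\big(N_m(y,3^dh_m),E(t_y,u)\big)>r\Big)\le m^{-3}+e^{-u+C(R+\omega_mL)}\le2m^{-1}e^{-R}.$$
We apply Lemma \ref{Lsample}(b), sum over $\mathcal Y$, and use (\ref{blocks}) and the Borel--Cantelli lemma. Almost surely, for all large $k$,
\begin{equation}\label{big}
\dist\big(N_n(y,3^dh_m),E(t_y,u)\big)\le r\quad\text{for all }y\in\mathcal Y,\ n\in(n_{k-1},n_k].
\end{equation}
Now let $z\in H$ and $n\in(n_{k-1},n_k]$, and take $y\in\mathcal Y$ with $z\in y+h_m^{1/d}Q$. Since $h_n\le2^dh_m$, we have $z+h_n^{1/d}Q\subset y+3h_m^{1/d}Q$. So $N_n(z,h_n)=SN_n(y,3^dh_m)$ for a restriction map with $\theta^d=h_n/(3^dh_m)$. By (\ref{big}), (\ref{norm}) and Lemma \ref{Lrate}(b),
$$\dist\big(N_n(z,h_n),E(mh_nf(z_y),u)\big)\le2^dr.$$
Put $t:=nh_nf(z)=cf(z)\log n$. By (\ref{blocks}) and $\omega_m\le\omega_n$,
$$r+|mh_nf(z_y)-t|+|u-\log n|\le C(\e_n+\omega_n)\log n.$$
By Lemma \ref{Lrate}(a), $N_n(z,h_n)$ is then within $C(\e_n+\omega_n)\log n$ of $E(t,\log n)=t\,\Gamma_{cf(z)}$. Dividing by $t$ gives $\Dout(c)\le C(\e_n+\omega_n)$.\hfill$\Box$

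\subsection{The lower bound}

Let $n$ be large, $L:=\log n$ and $R:=R(L)$. Let $\kappa$ be given by Proposition \ref{Pconv} for intensities in $[cf_*L,b_*cf^*L]$, and fix $\delta>0$ with $\delta(1+\log b_*)\le\kappa/2$.

The set $H$ contains at least $n/(CL)$ disjoint cubes $z_i+h_n^{1/d}Q$. Put $t_i:=cf(z_i)L$, define $b_i\in(1,b_*]$ by $t_i\psi(b_i)=L-\delta R$, and let
$$\cE_i:=\big\{x:\ |x|=\lfloor b_it_i\rfloor,\ \dist\big(x,E(b_it_i,\kappa R)\big)>\kappa R\big\}.$$
By Stirling's formula and Proposition \ref{Pconv}, $\PP(\Pi_{b_it_i}\in\cE_i)\ge1/(C\sqrt L)$. By (\ref{tiltP}), $\PP(\Pi_{t_i}\in\cE_i)\ge n^{-1}e^{\delta R}/(C\sqrt L)$. Since $\omega_nL=o(R)$, Lemma \ref{Lsample}(a) and (c) give, for large $n$,
$$\PP\big(\forall i:\ N_n(z_i,h_n)\notin\cE_i\big)\le e\sqrt n\,\exp\big(-e^{\delta R/2}\big).$$
This is summable in $n$. So, almost surely, for all large $n$ there is an index $i$ with $x:=N_n(z_i,h_n)\in\cE_i$.

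Let $\mu$ be a positive measure with $\|\mu-x\|\le\delta R$. Then $I_{b_it_i}(\mu)>\kappa R$ and $|\mu|\ge b_it_i-1-\delta R$. By (\ref{tiltI}), for large $n$,
$$I_{t_i}(\mu)>\kappa R+L-\delta R-(1+\delta R)\log b_*>L.$$
Hence $x$ is at distance at least $\delta R$ from $E(t_i,L)=t_i\Gamma_{cf(z_i)}$. Dividing by $t_i$ gives $\Dout(c)\ge\delta\e_n/(cf^*)$. Together with Lemma \ref{Lrate}(c), this completes the proofs of Theorems \ref{T2} and \ref{T3}.\hfill$\Box$

\end{document}
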